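# Optimal Sample Complexity of Sign-Perturbation Identification Methods: Scalar Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sign-Perturbed Sums (SPS) method builds distribution-free confidence regions of exact level $1-q/m$ by ranking $m$ sums. In scalar linear regression, the probability that its interval reaches distance $\varepsilon$ from the true parameter is known to decay geometrically. We determine the fastest decay that is possible when both the table of signs and the ranking rule may be redesigned. For $\sigma$-subgaussian noises and all $m>q\ge1$, the optimal exponent is $\frac{q}{q+1}\frac{\varepsilon^2}{2\sigma^2}$ per unit of regressor energy. The lower and upper bounds are non-asymptotic, and they yield the optimal geometric rate for i.i.d. regressors without moment conditions. For Gaussian noises we prove exact optimality: above a signal-to-noise threshold depending only on $m$ and $q$, orthogonal tables, whenever they exist, are the only minimizers of the false coverage probability. We also find the minimax risk with its leading constant. The proofs rest on a Gaussian comparison inequality which holds for covariances of sign vectors but fails for general correlation matrices.

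*Keywords:* Randomized methods, finite-sample identification, minimax lower bounds

## 1. Introduction

A model estimated from data should come with a statement of its uncertainty. Finite-sample system identification provides such statements without asymptotic approximations and without knowledge of the noise distribution (Campi and Weyer, 2005).

One of its main tools is SPS, which ranks a reference sum among $m-1$ sign-perturbed ones and discards a parameter if the reference is one of the $q$ largest. Its regions have exact coverage (Csáji et al., 2015) and are strongly consistent (Weyer et al., 2017). Szentpéteri and Csáji (2024a) began the study of its sample complexity. For a constant observed in $\sigma$-subgaussian noise, with two signs of each perturbation fixed, they proved that the region $\mathcal C$ satisfies

$$
\mathbb P\Big(\sup_{\theta\in\mathcal C}|\theta-\theta^*|\ge\varepsilon\Big)\le 4(m-q)\Big(\tfrac12+\tfrac12e^{-\varepsilon^2/(2\sigma^2)}\Big)^{n-1},\tag{1}
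$$

and they gave related bounds for scalar regression. Their later work treats vector parameters and ridge regression (Szentpéteri and Csáji, 2024b, 2026). The order $n^{-1/2}$ of the diameter is optimal, but this does not identify the best geometric rate.

Designed signs have a long history in statistics (Hartigan, 1969; McCarthy, 1969). The work closest to ours is that of Koning and Hemerik (2022). They showed that "oracle" subgroups, whose sign vectors are orthogonal, optimize a consistency threshold and have the power of a Monte Carlo $Z$-test. Ramdas et al. (2023) constructed exact tests from arbitrary distributions of transformations, and Koning (2023) suggested that this freedom might give further power. Thus orthogonal signs are not new. Our contribution is to prove that they are optimal among all tables and ranking rules.

The lower bound is a problem of list decoding, where error exponents are governed by radii of enclosing balls (Zhang and Vatedka, 2021). The ratio $q/(q+1)$ is known there as a limit for $m\to\infty$ (Blachman and Few, 1963; Alon et al., 2019). We need it for each fixed $m$, where it is false for general signals. Similarly, exact optimality for $q=1$ follows from the inequality of Šidák (1967). For other order statistics, independence is extremal up to constant factors, but not exactly, as an example of van Handel shows (see Litvak and Tikhomirov, 2018). We overcome both obstacles by using that the perturbations are signs.

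We make the following contributions:

1. A non-asymptotic lower bound for every sign table and ranking rule, and an explicit algorithm with the same exponent.
2. The optimal geometric rate for i.i.d., possibly unbounded, regressors.
3. Exact optimality and uniqueness of orthogonal tables for large samples under Gaussian noise, with the sharp asymptotics of the minimax risk.

Section 2 defines the class of algorithms. Section 3 contains the results and their proofs. Section 4 compares the rates and examines the assumptions, and Section 5 concludes.

## 2. Sign-perturbation algorithms

This section describes a class of algorithms that contains SPS and shares its exact coverage.

### 2.1 Problem setting and assumptions

The observations are

$$
y_t=\varphi_t\theta^*+w_t,\qquad t=1,\dots,n,
$$

where all quantities are scalar. We use the following assumptions.

- **A1** *The noises are independent, and each is symmetric about zero.*
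- **A2** *The regressors are nonzero and independent of the noises.*
- **A3** *For all $t$ and $\lambda\in\mathbb R$, we have $\mathbb E\,e^{\lambda w_t}\le e^{\lambda^2\sigma^2/2}$.*

The lower bounds already hold in the following special case of A1 and A3.

- **A4** *The noises are i.i.d. $\mathcal N(0,\sigma^2)$.*

Unless stated otherwise, we condition on the regressors. We write $y,\varphi,w$ for the vectors in $\mathbb R^n$, $\circ$ for the entrywise product, $\Phi$ for the standard normal distribution function, and $H^+$ for a pseudoinverse. Given integers $m>q\ge1$ and $\varepsilon>0$, let

$$
[m]\doteq\{1,\dots,m\},\qquad L\doteq q+1,\qquad a\doteq\varepsilon\|\varphi\|/\sigma .
$$

### 2.2 The algorithms and their basic properties

A *scheme* is any algorithm of the form given in Tables 1 and 2. Its confidence region $\mathcal C$ consists of the parameters for which the indicator returns 1.

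**Table 1. Pseudocode: Initialization $(m,q)$**

| | |
|---|---|
| 1. | Using the regressors and a random seed independent of the noises, choose a *sign table* $c_1,\dots,c_m\in\{\pm1\}^n$. |
| 2. | Using the same information, choose a measurable *selector* $\Lambda$ that maps $(\theta,z)\in\mathbb R\times\mathbb R^n$ to a $q$-element subset of $[m]$. |
| 3. | Draw $J$ uniformly from $[m]$, independently of everything else. |

**Table 2. Pseudocode: Indicator $(\theta)$**

| | |
|---|---|
| 1. | Compute $z=c_J\circ(y-\theta\varphi)$. |
| 2. | Return 0 if $J\in\Lambda(\theta,z)$, and 1 otherwise. |

The *standard selector* picks the $q$ indices with the largest $|\langle c_i\circ\varphi,z\rangle|$, breaking ties by a random order. These inner products are the SPS sums with signs $c_i\circ c_J$, and $i=J$ gives the reference sum. Hence an i.i.d. uniform table gives SPS, and a table whose rows form a group gives a subgroup test. Ranking any other statistic of the perturbed residuals also gives a scheme.

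The random reference row is the device of Ramdas et al. (2023), and it gives the following known property.

**Theorem 1.** *Assuming A1 and A2, every scheme satisfies $\mathbb P(\theta^*\in\mathcal C)=1-q/m$.*

**Proof.** Given the seed, $c_J\circ w$ has the law of $w$ for each value of $J$. Thus $J$ is independent of $\Lambda(\theta^*,c_J\circ w)$. $\square$

We measure a scheme by its *risk* and its two-sided *false coverage probability*,

$$
\rho\doteq\sup_{\theta^*}\mathbb P_{\theta^*}\Big(\sup_{\theta\in\mathcal C}|\theta-\theta^*|\ge\varepsilon\Big),\qquad
\beta(\theta)\doteq\frac{\mathbb P_{\theta-\varepsilon}(\theta\in\mathcal C)+\mathbb P_{\theta+\varepsilon}(\theta\in\mathcal C)}2 .
$$

The subscript is the true parameter, and outer probability is used if necessary. Clearly $\rho\ge\beta(\theta)$ for all $\theta$.

Let $H$ be the Gram matrix of the unit vectors $v_i\doteq c_i\circ\varphi/\|\varphi\|$. We call the table *orthogonal* if $H=I$. If $s\in\{\pm1\}^m$ is a random column of the table, with column $t$ drawn with probability $\varphi_t^2/\|\varphi\|^2$, then

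$$
H=\mathbb E[ss^{\mathsf T}].\tag{2}
$$

We call any matrix of the form (2) a *sign covariance*. Principal submatrices of sign covariances are again sign covariances.

## 3. Optimal sample complexity

We first determine the optimal exponent, for fixed and then for random regressors. Afterwards we compare the probabilities themselves.

### 3.1 A lower bound for arbitrary sign tables

The bound is based on a geometric consequence of (2).

**Lemma 2.** *If the Gram matrix $H$ of $v_1,\dots,v_L$ is a sign covariance, then there are signs $s_i$ and a point $x_0$ such that $\|s_iv_i-x_0\|^2\le q/L$ for all $i$.*

**Proof.** The vector $s$ in (2) lies in the range of $H$ almost surely, because $H\nu=0$ implies $\mathbb E\langle s,\nu\rangle^2=0$. Moreover,

$$
\mathbb E[s^{\mathsf T}H^+s]=\operatorname{tr}(H^+H)\le L .
$$

Fix a realization with $s^{\mathsf T}H^+s\le L$, and let $x=\sum_i(H^+s)_iv_i$. Then $\langle x,v_i\rangle=s_i$ and $\|x\|^2\le L$. For $x_0=x/L$ we get $\|s_iv_i-x_0\|^2\le1-2/L+1/L=q/L$. $\square$

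**Theorem 3.** *Assuming A2 and A4, every scheme satisfies, for all $n$, $\varepsilon$ and $\theta$,*

$$
\rho\ \ge\ \beta(\theta)\ \ge\ \Phi\left(\Phi^{-1}\Big(\frac1{q+1}\Big)-a\sqrt{\frac q{q+1}}\right).\tag{3}
$$

**Proof.** Condition on the seed. Let $\gamma_x=\mathcal N(x,I_n)$ and $A_i=\{z: i\notin\Lambda(\theta,\sigma z)\}$. If $\theta^*=\theta\pm\varepsilon$ and $J=i$, then $c_J\circ(y-\theta\varphi)/\sigma$ has law $\gamma_{\pm av_i}$. Therefore

$$
\beta(\theta)=\frac1{2m}\sum_{i=1}^m\big(\gamma_{av_i}(A_i)+\gamma_{-av_i}(A_i)\big).\tag{4}
$$

Put $d=a\sqrt{q/L}$ and $f(r)=\Phi(\Phi^{-1}(r)-d)$. By the Neyman–Pearson lemma, $\gamma_x(A)\ge f(\gamma_{x'}(A))$ for every Borel set $A$ whenever $\|x-x'\|\le d$. The function $f$ is increasing and convex, since $f'(r)=\exp(d\,\Phi^{-1}(r)-d^2/2)$.

Let $S\subseteq[m]$ have $L$ elements. The selector returns only $q$ indices, so the sets $A_i$, $i\in S$, cover $\mathbb R^n$. Apply Lemma 2 to $\{v_i\}_{i\in S}$. For both $\xi=1$ and $\xi=-1$, Jensen's inequality gives

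$$
\frac1L\sum_{i\in S}\gamma_{\xi as_iv_i}(A_i)\ \ge\ f\Big(\frac1L\sum_{i\in S}\gamma_{\xi ax_0}(A_i)\Big)\ \ge\ f(1/L).
$$

The average of the left-hand side over $\xi$ and $S$ is (4). $\square$

### 3.2 Attaining the lower bound

The matching scheme is a weighted form of balanced half-sampling. Let $M$ be the smallest order of a Hadamard matrix with $M\ge m$. Powers of two are such orders, so $M<2m$. Let $h_1,\dots,h_m$ be distinct rows of this matrix, and suppose $n\ge M$.

Sort the observations by decreasing $\varphi_t^2$ and deal them cyclically into blocks $\mathcal T_1,\dots,\mathcal T_M$. Define

$$
e_j\doteq\sum_{t\in\mathcal T_j}\varphi_t^2,\qquad
\hat\theta_j\doteq\frac1{e_j}\sum_{t\in\mathcal T_j}\varphi_ty_t,\qquad
r_*\doteq M\min_je_j .
$$

The last block has the least energy, and each of its terms dominates the next $M-1$ terms of the sorted sequence. Hence

$$
r_*\ \ge\ \|\varphi\|^2-\big(\text{sum of the $M-1$ largest }\varphi_t^2\big).\tag{5}
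$$

The *Hadamard scheme* has the table $c_{i,t}=h_{i,j}$ for $t\in\mathcal T_j$. Its selector picks the $q$ indices with the largest values of $|\sum_jh_{i,j}e_j^{-1}\sum_{t\in\mathcal T_j}\varphi_tz_t|$.

By orthogonality of the rows, only the value with $i=J$ depends on $\theta$. Up to its endpoints, the region is therefore $[\bar\theta-R,\bar\theta+R]$, where $\bar\theta=\frac1M\sum_j\hat\theta_j$ and $R$ is the $q$th largest of

$$
\Big|\frac1M\sum_{j=1}^Mh_{i,j}h_{J,j}\hat\theta_j\Big|,\qquad i\ne J .
$$

The scheme uses neither $\sigma$ nor $\varepsilon$. If the block energies are equal, it is the standard selector with an orthogonal table, and $\bar\theta$ is the least-squares estimate.

**Theorem 4.** *Assuming A1–A3 and $n\ge M$, the Hadamard scheme satisfies, for all $\varepsilon>0$ and $k\in\{1,\dots,q\}$,*

$$
\rho\le K_k\exp\Big(-\frac k{k+1}\,\frac{\varepsilon^2r_*}{2\sigma^2}\Big),\qquad
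K_k\doteq2^{k+1}\binom{m-1}k\Big/\binom qk .\tag{6}
$$

**Proof.** Condition on $J$, and let $X_i=\frac1M\sum_jh_{i,j}h_{J,j}(\hat\theta_j-\theta^*)$. Then $X_J=\bar\theta-\theta^*$, and $R$ is the $q$th largest of $|X_i|$, $i\neq J$.

The errors $\hat\theta_j-\theta^*$ are independent and subgaussian, with variance proxy at most $\sigma^2M/r_*$. For $\lambda\in\mathbb R^m$, their coefficients in $\sum_i\lambda_iX_i$ have squared norm $\|\lambda\|^2/M$. This sum therefore has variance proxy at most $\sigma^2\|\lambda\|^2/r_*$.

Let $S\subseteq[m]\setminus\{J\}$ have $k$ elements. A union bound over the $2^{k+1}$ choices of signs, each with $\|\lambda\|^2=1+1/k$, gives

$$
\mathbb P\Big(|X_J|+\frac1k\sum_{i\in S}|X_i|\ge\varepsilon\Big)\le2^{k+1}\exp\Big(-\frac k{k+1}\frac{\varepsilon^2r_*}{2\sigma^2}\Big).
$$

If $|X_J|+R\ge\varepsilon$, then at least $\binom qk$ of these $\binom{m-1}k$ events occur. Markov's inequality for their number proves (6). $\square$

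For $\varphi_t=1$ and $M\mid n$, the choice $k=1$ gives $4\frac{m-1}qe^{-n\varepsilon^2/(4\sigma^2)}$. This is already below (1), since $m-1\le q(m-q)$ and $e^{-x/2}\le(1+e^{-x})/2$. The choice $k=q$ gives the exponent of (3).

**Corollary 5.** *Let $\varphi_t=1$ and $0<\delta<1$. Let $n^*$ be the least $n$ for which some scheme has $\rho\le\delta$ under all noises satisfying A1 and A3. Then*

$$
\frac{q+1}q\frac{\sigma^2}{\varepsilon^2}\Big(\Phi^{-1}\big(\tfrac1{q+1}\big)-\Phi^{-1}(\delta)\Big)_+^2\ \le\ n^*\ \le\ \frac{q+1}q\frac{2\sigma^2}{\varepsilon^2}\log\frac{K_q}\delta+2m .
$$

*In particular, $n^*\sim(1+1/q)\,2\sigma^2\varepsilon^{-2}\log(1/\delta)$ as $\delta\to0$.*

**Proof.** Solve (3) for $n$. For the upper bound, use (6) with $k=q$ and $M\mid n$, in which case $r_*=n$. $\square$

### 3.3 Unbounded random regressors

In this subsection the probabilities also average over the regressors, and we assume

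- **A5** *The regressors are i.i.d.*

Let $\rho_n^*$ be the infimum over schemes of the supremum of $\rho$ over noises satisfying A1 and A3.

**Theorem 6.** *Assume A2 and A5. Let $\kappa=\frac q{q+1}\frac{\varepsilon^2}{2\sigma^2}$ and $\psi(x)=\mathbb E\,e^{-x\varphi_1^2}$. Under A1 and A3, the Hadamard scheme satisfies*

$$
\rho\le K_q\binom n{M-1}\psi(\kappa)^{\,n-M+1},\qquad n\ge M .
$$

*This rate is optimal: $\lim_{n\to\infty}(\rho^*_n)^{1/n}=\psi(\kappa)$.*

**Proof.** By (5),

$$
e^{-\kappa r_*}\le\sum_{D\subseteq[n],\,|D|=M-1}\ \prod_{t\notin D}e^{-\kappa\varphi_t^2}.
$$

Taking expectations in (6) gives the upper bound.

For each $\kappa'>\kappa$, the right-hand side of (3) is at least $c\,e^{-\kappa'\|\varphi\|^2}$, where $c>0$ depends only on $q,\kappa,\kappa'$. Hence every scheme has $\rho\ge\beta(0)\ge c\,\psi(\kappa')^n$ under A4. Take $n$th roots and let $\kappa'\downarrow\kappa$. $\square$

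For $\varphi_t\sim\mathcal N(0,\sigma_\varphi^2)$, the optimal rate is $\big(1+\frac q{q+1}\varepsilon^2\sigma_\varphi^2/\sigma^2\big)^{-1/2}$.

### 3.4 Exact optimality of orthogonal tables

Some non-orthogonal tables also attain the optimal exponent (Section 4.2), so a finer comparison is needed to find the best one.

For an $m\times m$ correlation matrix $H$ and $Z\sim\mathcal N(0,H)$, define

$$
N_u\doteq\#\{i:|Z_i|>u\},\qquad F_H(u)\doteq\mathbb E(N_u-q)_+,\qquad \eta\doteq\max_{i\ne j}|H_{ij}| .
$$

Let $Q(u)\doteq2\Phi(-u)$, and recall that $Q(u)\le\min(1,1/u)\,e^{-u^2/2}$. We show that $H=I$ minimizes $F_H(u)$ over sign covariances when $u$ is large. The first lemma covers matrices near the identity.

**Lemma 7.** *There are $\eta_0,u_1,C>0$, depending only on $m$, such that $\eta\le\eta_0$ implies*

$$
F_H(u)\ge F_I(u)-C\eta^2\quad(u\ge0),\qquad F_H(u)\ge(1+\eta^2)F_I(u)\quad(u\ge u_1).
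$$

**Proof.** We may assume $|H_{12}|=\eta>0$. For small $\eta$, the Neumann series gives $B\doteq I-H^{-1}=H-I+O(\eta^2)$. Thus $|B_{ii}|\le C_1\eta^2$ and $|B_{12}|\ge\eta/2$, where $C_1$ depends only on $m$. Since $\det H\le1$, the density of $\mathcal N(0,H)$ relative to $\mathcal N(0,I)$ is at least $\exp(x^{\mathsf T}Bx/2)$.

The count $N_u$ ignores signs. We may therefore replace $x$ by $\xi\circ x$ in this density and average over uniform $\xi\in\{\pm1\}^m$. Given $\xi_1\xi_2$, all other products $\xi_i\xi_j$, $i<j$, have mean zero. The conditional Jensen inequality yields

$$
F_H(u)\ge\mathbb E\Big[(N_u-q)_+\,e^{-C_1\eta^2\|g\|^2}\cosh(\eta g_1g_2/2)\Big],\tag{7}
$$

where $g\sim\mathcal N(0,I)$ and $N_u$ is computed from $g$. The bounds $\cosh x\ge1$ and $e^{-x}\ge1-x$ give the first claim with $C=C_1m^2$.

For the second claim, reweight the law of $g$ by $(N_u-q)_+/F_I(u)$. Under the new law, the set $\{i:|g_i|>u\}$ is exchangeable and has at least two elements. It therefore contains $\{1,2\}$ with probability at least $2/m^2$. Given this set, each $g_i$ is a standard normal variable conditioned to lie inside or outside $[-u,u]$, so its second moment is at most $u^2+2$.

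Apply Jensen's inequality to (7), and use $\log\cosh x\ge\frac13\min(x,x^2)$ for $x\ge0$. For $u\ge1$ we obtain

$$
\log\frac{F_H(u)}{F_I(u)}\ge\frac2{m^2}\log\cosh\frac{\eta u^2}2-3C_1m\eta^2u^2
\ge\eta^2u^2\Big(\frac{\min(1/\eta,u^2)}{6m^2}-3C_1m\Big).
$$

The last bracket is at least 1 if $\eta_0$ is small and $u_1$ is large. $\square$

The second lemma covers the remaining matrices. Here (2) is essential.

**Lemma 8.** *Fix $L\ge2$ and $\eta_0>0$. Uniformly over $L\times L$ sign covariances $H$ with $|H_{12}|\ge\eta_0$, the vector $Z\sim\mathcal N(0,H)$ satisfies*

$$
\Gamma(u)\doteq\frac{\mathbb P(\min_i|Z_i|>u)}{Q(u)^L}\longrightarrow\infty\qquad(u\to\infty).
$$

**Proof.** Let $s$ be as in (2). The positive constants $c,C$ below depend only on $L$ and $\eta_0$. Choose $\lambda_0>0$ so small that $\zeta\doteq2\sqrt{L\lambda_0}<1$ and $(L-\frac34)/(1-\zeta)^2\le L-\frac12$.

*Case 1: $H$ has an eigenvalue $\lambda\le\lambda_0$.* Let $\nu$ be a corresponding unit eigenvector, and put $\tilde s=s-\langle s,\nu\rangle\nu$. Then $\tilde s$ lies in the range of $H$ almost surely, and

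$$
\mathbb E[\tilde s^{\mathsf T}H^+\tilde s]\le L-1,\qquad\mathbb E\langle s,\nu\rangle^2=\lambda .
$$

Some realization therefore has

$$
\tilde s^{\mathsf T}H^+\tilde s+\frac{\langle s,\nu\rangle^2}{4\lambda_0}\le L-\frac34 .
$$

For this realization $|\langle s,\nu\rangle|\le\zeta$, so $|\tilde s_i|\ge1-\zeta$ for all $i$.

Write $Z_i=\langle v_i,g\rangle$ with $g\sim\mathcal N(0,I_L)$ and unit vectors $v_i$. The point $x=\sum_i(H^+\tilde s)_iv_i/(1-\zeta)$ satisfies $|\langle x,v_i\rangle|\ge1$ and $\|x\|^2\le L-\frac12$. If $g$ lies in the open unit ball around $(u+1)x$, then $\min_i|Z_i|>u$. Consequently,

$$
\Gamma(u)\ge c\exp\Big(\tfrac12Lu^2-\tfrac12\big((u+1)\sqrt{L-1/2}+1\big)^2\Big)\to\infty .
$$

*Case 2: all eigenvalues exceed $\lambda_0$.* Write $Z=(Z_1,Z')$ and $s=(s_1,s')$, and let $H'$ be the covariance of $Z'$. Given $Z'=z'$, the law of $Z_1$ is $\mathcal N(\ell(z'),\tau^2)$, where $\ell$ is linear, $\|\ell\|\le C$, and $\lambda_0\le\tau^2\le1-\eta_0^2$.

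Put $b=s_1\ell(s')$. Since $s$ and $Z$ have the same second moments and $s_1^2=1$,

$$
\mathbb E[s'^{\mathsf T}H'^{-1}s']=L-1,\qquad \mathbb Eb=\mathbb Eb^2=1-\tau^2,\qquad\mathbb E(1-b)^2=\tau^2 .\tag{8}
$$

Fix a realization of $s$. Let $u>1$ and $d=(1-|b|)_+$, and consider the cube

$$
\{z':\ u<s_iz'_i<u+1/u,\ \ i=2,\dots,L\}.
$$

It has volume $u^{1-L}$. On it, the density of $Z'$ is at least $c\exp(-u^2s'^{\mathsf T}H'^{-1}s'/2)$, and $|\ell(z')|\ge u|b|-C/u$. Since $\Phi(-x)\ge c\,e^{-x^2/2}/(1+x)$ for $x\ge0$, on the cube we also have

$$
\mathbb P(|Z_1|>u\mid Z'=z')\ge\Phi\Big(-\frac{ud+C/u}\tau\Big)\ge\frac{c\,e^{-u^2d^2/(2\tau^2)}}{1+ud}.
$$

Combining these estimates gives

$$
\log\Gamma(u)\ge-C+\frac{u^2}2\Big(L-s'^{\mathsf T}H'^{-1}s'-\frac{d^2}{\tau^2}\Big)+\log\frac u{1+ud}.
$$

This holds for every realization, so we may average over $s$. Let $\Delta$ be the distance of $b$ from $[0,1]$. In each of the cases $b<0$, $0\le b\le1$ and $b>1$, we have $(1-b)^2-d^2\ge\Delta^2$. Hence (8) and $\tau\le1$ imply

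$$
\log\Gamma(u)\ge-C+\frac{u^2}2\,\mathbb E\Delta^2+\mathbb E\log\frac u{1+ud}.\tag{9}
$$

The last logarithm is always at least $-\log2$. If $\mathbb E\Delta^2\ge1/u$, it follows that $\log\Gamma(u)\ge u/2-C$.

Suppose instead that $\mathbb E\Delta^2<1/u$, and let $\bar b$ be the point of $[0,1]$ nearest to $b$. We have $\bar b(1-\bar b)=b(1-b)+\Delta+\Delta^2$, and $\mathbb E[b(1-b)]=0$ by (8). Therefore

$$
\mathbb E[\bar b(1-\bar b)]\le2u^{-1/2},\qquad\mathbb E\bar b\ge\eta_0^2-u^{-1/2}.
$$

Let $A=\{\bar b>1-u^{-1/4}\}$. From $\bar b\le\mathbb I_A+u^{1/4}\bar b(1-\bar b)$ we get $\mathbb P(A)\ge\eta_0^2-3u^{-1/4}$, which is at least $\eta_0^2/2$ for large $u$. On $A$ we have $d\le u^{-1/4}$, so $u/(1+ud)\ge u^{1/4}/2$. Now (9) gives

$$
\log\Gamma(u)\ge\frac{\eta_0^2}8\log u-C .
$$

All three lower bounds on $\Gamma(u)$ tend to infinity and do not depend on $H$. $\square$

Let $g_0,\dots,g_{m-1}$ be i.i.d. standard normal, let $g_{(q)}$ be the $q$th largest of $|g_1|,\dots,|g_{m-1}|$, and define

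$$
\beta^*(a)\doteq\mathbb P\big(|a+g_0|<g_{(q)}\big).
$$

**Theorem 9.** *For all $m>q\ge1$ there is a finite $a_0(m,q)$ with the following property. Assuming A2, A4 and $a\ge a_0$, every scheme satisfies*

$$
\beta(\theta)\ge\beta^*(a)\qquad\text{for all }\theta .\tag{10}
$$

*Equality holds for the standard selector with an orthogonal table. The inequality is strict if the table is non-orthogonal with positive probability.*

**Proof.** First, there are $u_0$ and $C$, depending only on $m$ and $q$, such that every sign covariance satisfies

$$
F_H(u)\ge F_I(u)-C\eta^2\quad(u\ge0),\qquad F_H(u)\ge(1+\eta^2)F_I(u)\quad(u\ge u_0).\tag{11}
$$

For $\eta\le\eta_0$ this is Lemma 7. For $\eta>\eta_0$, the first inequality holds with $C=m/\eta_0^2$. To get the second, choose an $L$-element set $S$ containing a pair that attains $\eta$. Then

$$
F_H(u)\ge\mathbb P\big(\min_{i\in S}|Z_i|>u\big),\qquad F_I(u)\le\binom mLQ(u)^L,
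$$

where the latter follows from $(N-q)_+\le\binom NL$. Lemma 8 gives $F_H(u)\ge2F_I(u)$ for large $u$, uniformly in $H$. This proves (11).

For $0<T\le\infty$, let $G_H(T)$ be $e^{-a^2/2}/m$ times the expected sum of the $m-q$ smallest numbers among $\cosh(a\min(|Z_i|,T))$, $i\in[m]$. Exactly $(N_u-q)_+$ of the $m-q$ smallest $|Z_i|$ exceed $u$, so

$$
G_H(T)=\frac{e^{-a^2/2}}m\Big(m-q+\int_0^Ta\sinh(au)F_H(u)\,du\Big).
$$

If $T\ge u_0+2$, then (11) yields

$$
\int_0^T\sinh(au)\big(F_H(u)-F_I(u)\big)du\ge\eta^2\Big(F_I(u_0+2)\sinh\big(a(u_0+1)\big)-Cu_0\sinh(au_0)\Big).
$$

The bracket does not depend on $H$, and it is positive for all $a\ge a_0$ with a suitable $a_0$. Thus

$$
G_H(T)>G_I(T)\qquad\text{if }H\ne I,\ \ a\ge a_0,\ \ T\ge u_0+2 .\tag{12}
$$

Finally, condition on the seed. The measure $(\gamma_{av_i}+\gamma_{-av_i})/2$ has density $e^{-a^2/2}\cosh(a\langle v_i,z\rangle)$ relative to $\gamma_0$. Hence (4) becomes

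$$
\beta(\theta)=\frac{e^{-a^2/2}}m\int\sum_{i\notin\Lambda(\theta,\sigma z)}\cosh\big(a\langle v_i,z\rangle\big)\,\gamma_0(dz)\ \ge\ G_H(\infty),\tag{13}
$$

with equality for the standard selector. For an orthogonal table, the normalized sums are independent normal variables of unit variance. The reference sum has mean $\pm a$ and the others have mean zero, so $G_I(\infty)=\beta^*(a)$. Apply (12) and average over the seed. $\square$

For $q=1$, inequality (10) holds for every $a$. Indeed, in that case $F_H(u)=mQ(u)-1+\mathbb P(N_u=0)$, and the inequality of Šidák (1967) states that $\mathbb P(N_u=0)\ge(1-Q(u))^m$.

We can now determine the minimax value of the probability in (1), including its constant.

**Corollary 10.** *Assume A2 and A4, fix $m$ and $q$, and let*

$$
V(a)\doteq\frac2{\sqrt{q+1}}\binom{m-1}q\left(\sqrt{\frac2\pi}\,\frac{q+1}a\right)^{q}\exp\Big(-\frac q{q+1}\frac{a^2}2\Big).
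$$

*As $a\to\infty$, all schemes satisfy $\rho\ge(1-o(1))V(a)$, uniformly in the scheme and the regressors. The standard selector with an orthogonal table has $\rho\sim V(a)$.*

**Proof.** We have

$$
\beta^*(a)=\frac1{\sqrt{2\pi}}\int e^{-(x-a)^2/2}\,\mathbb P(g_{(q)}>|x|)\,dx .\tag{14}
$$

The probability $\mathbb P(g_{(q)}>u)$ is at most $\binom{m-1}qQ(u)^q$, and it is asymptotic to this bound as $u\to\infty$. Moreover,

$$
Q(u)\sim\sqrt{2/\pi}\,u^{-1}e^{-u^2/2},\qquad(x-a)^2+qx^2=L(x-a/L)^2+qa^2/L .
$$

Thus the window $|x-a/L|\le\sqrt a$ carries all but a vanishing fraction of (14), and $2\beta^*(a)\sim V(a)$. For the standard selector with an orthogonal table,

$$
\rho=\mathbb P(|g_0|+g_{(q)}\ge a)\le2\beta^*(a)+2\Phi(-a)\sim V(a).
$$

For the lower bound we must count errors on both sides of $\theta^*$. Let $T=3a/4$ and

$$
W(x)=\frac{\cosh(a\min(|x|,T))}{\cosh(ax)},\qquad
Y_\theta=W\Big(\frac{\langle\varphi,y-\theta\varphi\rangle}{\sigma\|\varphi\|}\Big)\,\mathbb I(\theta\in\mathcal C).
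$$

The argument of $W$ is the normalized reference sum. Inserting the weights $W(\langle v_i,z\rangle)$ into (13) and using (12), we get for large $a$

$$
\mathbb E_{\theta-\varepsilon}Y_\theta+\mathbb E_{\theta+\varepsilon}Y_\theta\ge2G_I(T).\tag{15}
$$

The arguments of $W$ in $Y_{\theta^*-\varepsilon}$ and $Y_{\theta^*+\varepsilon}$ differ by $2a$, so one of them has modulus at least $a$. Since $W\le1$ and $W$ is nonincreasing in $|x|$,

$$
\mathbb E_{\theta^*}\big[Y_{\theta^*-\varepsilon}+Y_{\theta^*+\varepsilon}\big]\le(1+W(a))\,\rho .
$$

Sum this over $\theta^*=0,2\varepsilon,\dots,2k\varepsilon$, apply (15) at the $k$ midpoints, and let $k\to\infty$. This gives $(1+W(a))\rho\ge2G_I(T)$.

Now $W(a)\to0$, and $G_I(T)$ is the integral (14) with the extra factor $W(x)$. For large $a$ this factor equals 1 on the window, because $a/L\le a/2$. Hence $2G_I(T)\sim V(a)$. $\square$

## 4. Numerical comparison and examples

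### 4.1 Comparison of the rates

Table 3 evaluates the decay exponents per observation, so larger values are better. "Earlier" refers to the bounds of Szentpéteri and Csáji (2024a), whose exponents do not depend on $m$ or $q$. The optimal values come from Theorem 6. The case $q=5$ includes 95% intervals with $m=100$.

**Table 3. Decay exponents**

| Regressors | Exponent | $\varepsilon/\sigma=0.5$ | $1$ | $2$ | $4$ |
|---|---|---|---|---|---|
| $\varphi_t=1$ | earlier | 0.061 | 0.219 | 0.566 | 0.693 |
| | optimal, $q=1$ | 0.063 | 0.250 | 1.000 | 4.000 |
| | optimal, $q=5$ | 0.104 | 0.417 | 1.667 | 6.667 |
| i.i.d. $\mathcal N(0,1)$ | earlier | 0.024 | 0.059 | 0.101 | 0.133 |
| | optimal, $q=1$ | 0.059 | 0.203 | 0.549 | 1.099 |
| | optimal, $q=5$ | 0.095 | 0.303 | 0.733 | 1.331 |

For large $\varepsilon/\sigma$, no sharper analysis of i.i.d. signs could close this gap. With probability at least $2^{-nq}/(q+1)$, there are $q$ rows that equal the reference row and beat it in the tie-breaking. In that event $\mathcal C=\mathbb R$, so the exponent of SPS never exceeds $q\log2$.

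### 4.2 The role of the assumptions

**Equal exponents.** Let $m=3$ and $q=2$, and give equal energy to the columns $(+,+,-)$, $(+,-,+)$ and $(-,+,+)$. Then $H_{ij}=-1/3$ for $i\neq j$, and

$$
x^{\mathsf T}H^{-1}x=\tfrac34\big(\|x\|^2+(x_1+x_2+x_3)^2\big).
$$

The minimum of this form over $\min_i|x_i|\ge1$ is 3, as for the identity. Both $F_H(u)$ and $F_I(u)$ are therefore $\exp(-3u^2/2+o(u^2))$. Theorem 9 thus cannot be obtained by comparing exponents.

**Signs are essential.** Keep $m=3$ and $q=2$, but let $H_{ij}=-1/2$. This matrix comes from rotations by $120^\circ$ and is not a sign covariance. Here $\min_i|Z_i|\le\|g\|/2$ for a planar standard normal vector $g$. Hence $F_H(u)\le e^{-2u^2}$ and $G_H(\infty)\le\exp(-3a^2/8+o(a^2))$, which beats the exponent $a^2/3$ of (3). Both (3) and (10) fail for general unit vectors.

**The table is chosen before the outputs are seen.** A table that depends on the magnitudes of the residuals $r_t=y_t-\varphi_t\theta$ still has exact coverage, but it is not a scheme and can violate the bound on $\beta$.

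To see this, take $m=2$, $q=1$, $\varphi_t=1$ and Gaussian noise with $\sigma=1$. Let the perturbing signs alternate in the order of $|r_t|$. If $\theta=\theta^*-\varepsilon$ is accepted, the residuals in one of the two sign classes have a nonpositive sum. Given the magnitudes, Markov's inequality bounds the probability of this, for each class, by the product over that class of

$$
\chi_t\doteq\mathbb E\big[e^{-\varepsilon r_t}\,\big|\,|r_t|\big]=1/\cosh(\varepsilon r_t).
$$

By alternation, either product is at most the product of all $\sqrt{\chi_t}$ except the smallest. Thus $\beta\le2n(\mathbb E\sqrt{\chi_1})^{n-1}$, and $\mathbb E\sqrt{\chi_1}<(\mathbb E\chi_1)^{1/2}=e^{-\varepsilon^2/4}$.

**Independence in A5 cannot simply be dropped.** If $\varphi_t=\varphi_1\sim\mathcal N(0,1)$ for all $t$, then (3) shows that every scheme has risk at least $c/\sqrt n$. The same holds for any region containing the least-squares estimate, whose error under A4 is Cauchy with scale $\sigma/\sqrt n$. The unbounded-regressor bound of Szentpéteri and Csáji (2024a), stated for identically distributed regressors, therefore also needs a restriction on dependence.

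## 5. Conclusions

We have determined how far the geometric bounds for scalar SPS can be improved by choosing the sign table in advance and changing the ranking rule. The optimal exponent is $\frac q{q+1}\frac{\varepsilon^2}{2\sigma^2}$ per unit of regressor energy, and a Hadamard table attains it with exact coverage. For Gaussian noises and large samples, orthogonal tables minimize the false coverage probability exactly and the risk up to a factor $1+o(1)$.

We have not obtained a practical value for the threshold $a_0$, and we do not know whether a threshold is needed when $q\ge2$. Other open questions are exact optimality for vector parameters and the optimal rate for tables adapted to the magnitudes of the residuals.
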